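# IDENTIFYING A MERELY FINITELY ADDITIVE PROBABILITY FROM UNIFORMLY LEARNABLE CLASSES REQUIRES A P-POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stinchcombe asserted that a Vapnik–Červonenkis (VČ) class never determines a purely finitely additive probability. We tie this assertion to the existence of P-points, which ZFC does not decide. If, on any measurable space, a probability that is not countably additive is determined by its means on countably many uniform Glivenko–Cantelli classes, then there is a P-point. The same conclusion follows from an approximate form of learning in which the class may depend on the accuracy sought. If there are no P-points, every purely finitely additive probability agrees on countably many such classes with at least $2^{\mathfrak c}$ probabilities at total variation distance one from it. For classes of cardinality $\aleph_1$ we obtain an equivalence: a P-point generated by $\aleph_1$ sets exists if and only if, on some measurable space, $\aleph_1$ events of combinatorial VČ dimension at most two determine a purely finitely additive probability.

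> "I see nobody on the road," said Alice.
>
> "I only wish *I* had such eyes," the King remarked in a fretful tone. "To be able to see Nobody! And at that distance, too!" (Lewis Carroll, *Through the Looking-Glass*)

*Key words and phrases.* Learning, uniform Glivenko–Cantelli classes, finitely additive probabilities, P-points.

## 1. Introduction

Must a probability be countably additive if it is pinned down by quantities that a statistician can estimate uniformly? Al-Najjar [1] constructed finitely additive probabilities that a given VČ class fails to tell apart. Stinchcombe [17] argued that such failures are universal, and that their source is the loss of countable additivity. His Theorem 1 states that every purely finitely additive probability agrees, on the field generated by a VČ class, with $2^{\mathfrak c}$ probabilities singular to it. Here $\mathfrak c=2^{\aleph_0}$.

The VČ case of that proof has a gap, explained in §2.2. The question turns out to depend on a classical object of set theory. We show that any counterexample, on any measurable space, has an integer-valued random variable whose law is a P-point. In the other direction, every P-point generated by $\aleph_1$ sets produces a counterexample.

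### 1.1. Point Masses and Residual Mass

Throughout, $\mathcal X$ is a σ-field of *events* in a nonempty set $X$, and *probability* means finitely additive probability on $\mathcal X$. We write $\mu f=\int f\,d\mu$ and
$$\|\mu-\nu\|=\sup_{A\in\mathcal X}|\mu(A)-\nu(A)|.$$

As in [17], a *point mass* is a $\{0,1\}$-valued probability $U$. We write $A\in U$ when $U(A)=1$. The point masses form a compact space $\widehat X$ whose clopen sets are $\widehat A=\{U:A\in U\}$. Each probability $\mu$ corresponds to a unique Radon probability $\widehat\mu$ on $\widehat X$ with $\widehat\mu(\widehat A)=\mu(A)$, and the correspondence preserves total variation distance (see [20]). The set of all probabilities is compact in the weak* topology, which is the topology of convergence on each event.

Define the **residual mass** of $\mu$ by
$$r(\mu)=1-\sum\{\widehat\mu(\{U\}):U\text{ is a countably additive point mass}\}.$$
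If $E_k\downarrow\varnothing$, then $\lim_k\mu(E_k)\le r(\mu)$. So $r(\mu)>0$ whenever $\mu$ is not countably additive. Following [17], $\mu$ is *purely finitely additive* if these limits have supremum one. In that case $r(\mu)=1$.

### 1.2. Learnable Classes and Learnable Probabilities

A *class* is a set $\mathcal F$ of measurable functions from $X$ to $[0,1]$. Events are identified with their indicators. Put $\|\mu-\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu f-\nu f|$. The sampling error of $\mathcal F$ is
$$e_n(\mathcal F)=\sup_P\mathbb E\,\|P_n-P\|_{\mathcal F},\qquad e(\mathcal F)=\inf_ne_n(\mathcal F).$$
Here $P$ ranges over the finitely supported probabilities on $X$, and $P_n$ is the empirical distribution of $n$ independent draws from $P$. Using only these $P$ removes all questions of measurability.

We call $\mathcal F$ a **learnable class** if $e(\mathcal F)=0$. This includes every uniform Glivenko–Cantelli class [10]. It also includes every *VČ class*, by which we mean a class of events that shatters no set of more than some fixed finite size [9].

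Splitting a sample into blocks gives $e_{nk}\le e_n$, so finite unions of learnable classes are learnable. The field generated by a VČ class is a countable union of VČ classes.

A class *determines* $\mu$ if no other probability has the same means on it. We also consider an approximate notion, which asks only that sampling error be smaller than the tolerance needed to locate $\mu$.

**Definition 1.** A probability $\mu$ is **learnable** if for every $\epsilon>0$ there are a class $\mathcal F$ and a number $\gamma>e(\mathcal F)$ such that, for every probability $\nu$,
$$\|\nu-\mu\|_{\mathcal F}\le\gamma\quad\Longrightarrow\quad\|\nu-\mu\|<\epsilon .$$
The class may depend on $\mu$ and $\epsilon$, and its sampling error need not vanish.

### 1.3. P-Points and Indeterminacy

A free ultrafilter $\mathcal V$ on $\mathbb N=\{0,1,\dots\}$ is a **P-point** if every countable subfamily of $\mathcal V$ has a *pseudo-intersection* in $\mathcal V$. This means a set that is contained, up to finitely many elements, in each member of the subfamily. A *base* for $\mathcal V$ is a subfamily containing a subset of every member of $\mathcal V$.

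P-points exist under the continuum hypothesis [16]. Shelah proved that they need not exist [19]. For an infinite cardinal $\kappa$, let

> $\mathrm N(\kappa)$: no P-point has a base of cardinality at most $\kappa$.

The statement $\mathrm N(\aleph_0)$ is a theorem of ZFC. If there are no P-points, then $\mathrm N(\kappa)$ holds for every $\kappa$.

**Theorem 1.** *Assume $\mathrm N(\kappa)$. On any measurable space, let $\mathcal F$ be a countable union of learnable classes with $|\mathcal F|\le\kappa$, and let $r(\mu)>0$. Then at least $2^{\mathfrak c}$ probabilities $\mu'$ satisfy*
$$\mu'f=\mu f\ \text{ for all }f\in\mathcal F,\qquad\|\mu'-\mu\|=r(\mu).$$

**Theorem 2.** *Assume $\mathrm N(\kappa)$. If a probability $\mu$ on any measurable space is learnable using classes of cardinality at most $\kappa$, then $r(\mu)=0$. In particular, $\mu$ is countably additive.*

Countable classes never determine a probability with positive residual mass. At the next cardinal, the set-theoretic hypothesis is necessary as well as sufficient.

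**Theorem 3.** *The following are equivalent.*

*(a) Some P-point has a base of cardinality $\aleph_1$.*

*(b) On some measurable space with measurable singletons, a purely finitely additive probability is determined by a class of $\aleph_1$ events of VČ dimension at most two.*

*(c) On some measurable space, a probability that is not countably additive is determined by a countable union of learnable classes of total cardinality at most $\aleph_1$.*

*(d) On some measurable space, a probability that is not countably additive is learnable using classes of cardinality at most $\aleph_1$.*

The proofs are in §4.

Suppose that countably many events separate the points of $X$, as on any standard Borel space. Then the countably additive point masses are the Dirac measures, and $r(\mu)=1-\sum_x\mu(\{x\})$. Finite classes of singletons show that every $\mu$ with $r(\mu)=0$ is learnable. Moreover, two probabilities that agree on all singletons share their discrete part. With Theorem 2, this gives the following.

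**Corollary 1.1.** *If there are no P-points and countably many events separate the points of $X$, then the learnable probabilities are exactly the countable mixtures of Dirac measures. On such a space, the distance in Theorem 1 cannot be increased when $\mathcal F$ contains the singletons.*

There are no P-points in the Silver model [8]. There is a P-point with a base of size $\aleph_1$ under the continuum hypothesis, and also in the Sacks model [3]. Both models satisfy $\mathfrak c=\aleph_2$. Theorems 1 and 3 therefore yield the next result.

**Corollary 1.2.** *If ZFC is consistent, the following statement is independent of ZFC, and of ZFC with $\mathfrak c=\aleph_2$. On every measurable space, every purely finitely additive probability agrees on the field generated by any given VČ class with at least $2^{\mathfrak c}$ probabilities at distance one from it.*

In comparison with [1] and [17], these results

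(a) extract a P-point from every failure of the impossibility statement;

(b) cover all uniformly learnable classes of functions, and approximate learning as well;

(c) measure indeterminacy by residual mass; and

(d) give an exact criterion for classes of cardinality $\aleph_1$.

There are two differences in formulation. First, [17] asserts that the supremum defining the distance is attained, and we do not claim this. Second, VČ classes are understood here in the combinatorial sense, which is all that the proof in [17] uses. We do not claim that the class in Theorem 3(b) meets the additional measurability conditions of empirical process theory.

## 2. Examples of Finitely Additive Probabilities

The first example shows the mechanism behind Theorems 1 and 2. The second is the probability used for Theorem 3.

### 2.1. Indeterminacy from Many Scales

**Example 2.A.** Let $X=\mathbb N^d$, let $\mathcal V$ be a free ultrafilter, and set
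$$U(A)=\lim_{x_d\to\mathcal V}\cdots\lim_{x_1\to\mathcal V}1_A(x_1,\dots,x_d).$$
Every coordinate escapes to infinity, and each does so on a faster scale than the next: $U(x_i>h(x_{i+1}))=1$ for every function $h$. Fixing the slow coordinates leaves the fast ones free to be small or large. As a result, an event in $U$ meets all $2^d$ cells cut out by suitable tail events $\{x_i>s_i\}$.

A learnable class can accommodate only boundedly many such scales. We will see that, without P-points, every point mass that fails countable additivity has arbitrarily many. The difficulty is that a class may supply only subsets of the tail events, and these subsets can escape on scales of their own. The proof interleaves the two kinds of scale.

### 2.2. Determinacy from a P-Point

**Example 2.B.** Let $\mathcal V$ be a P-point with base $\{A_\alpha:\alpha<\omega_1\}$. Lemma 4.6 provides sets $B_\alpha\in\mathcal V$ with $B_\alpha\subseteq A_\alpha$. For each $k\in B_\alpha$, it also provides a finite set of ordinals $F_\alpha(k)$ with maximum $\alpha$. These satisfy:

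(i) if $\beta\in F_\alpha(k)$, then $k\in B_\beta$ and $F_\alpha(k)\cap(\beta+1)=F_\beta(k)$;

(ii) the sets $F_\alpha(k)$ increase with $k\in B_\alpha$, and their union is $\alpha+1$.

Put
$$X=\{(\alpha,k):\alpha<\omega_1,\ k\in B_\alpha\},\qquad\pi(\alpha,k)=k,\qquad C_\beta=\{(\alpha,k)\in X:\beta\in F_\alpha(k)\}.$$
Let $\mathcal X$ be generated by $\pi$, the sets $C_\beta$, and the singletons. In §4.5 we show that $\mathcal C=\{C_\beta:\beta<\omega_1\}$ has VČ dimension at most two. We also show that exactly one probability $U$ assigns probability one to every $C_\beta$, and that $U$ is purely finitely additive.

This locates the gap in [17, Lemma 4.5]. That proof passes to a countable subclass that is dense for the pseudometric $\mu(E\triangle F)^{1/2}$, and infers that agreement on the subclass gives agreement on the class. Density for $\mu$, however, places no restriction on $\mu'$. In our example a single set is dense in $\mathcal C$ for $U$. Yet $\mathcal C$ determines $U$, while by Theorem 1 no countable subclass does.

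## 3. Discussion

Al-Najjar attributes learnability to the structure of the sample space, and Stinchcombe attributes it to countable additivity. Theorems 2 and 3 show that, for identification among all finitely additive probabilities, the necessity of countable additivity is consistent with ZFC but not provable in it. Corollary 1.1 shows that countable additivity is not sufficient for learnability in the sense of Definition 1.

As in [17], the statistician is credited with the true means on the class. This strengthens the impossibility results. In Example 2.B it means that we assert identification, and not uniform convergence of samples drawn from $U$.

Other learning problems are known to depend on set theory. The estimation problem of Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff [5] depends on the size of the continuum. Pestov [14] gives a problem that depends on real-valued measurable cardinals. Ben-David, Mansouri and Mehrotra [6] obtain independence for positive-only learning in VČ dimension two. Corollary 1.2 holds with the size of the continuum fixed.

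The closest combinatorial precedent is the cofinal family of finite subsets of $\omega_1$ of VČ dimension two built by Bays, Ben-Neria, Kaplan and Simon [4, Theorem 3.8]. See [7] for higher cardinals. Example 2.B threads a P-point through a coherent family of this kind, in the style of [18].

The converse in Theorem 3 needs some restriction on cardinality, because a P-point alone does not suffice. Add $\aleph_{\omega+1}$ Cohen subsets $c_\alpha$ of $\mathbb N$ to a model of GCH. P-points exist in the extension by Ketonen's theorem [13]. Nevertheless, the hypotheses of Proposition 4.2 below cannot hold there, by an adaptation of [4, Proposition 3.3].

To see this, use the notation of §4.2 and fix an escaping $\pi$. Let $A_\alpha$ be whichever of $\pi^{-1}(c_\alpha)$ and its complement belongs to $U$. For a finite set $T$ of indices, the infinite set $\pi(\bigcap_{\alpha\in T}A_\alpha^-)$ lies in the extension by a countable set $J(T)$ of the Cohen coordinates. Kuratowski's free set theorem [11] gives, for every $d$, a set $I$ of $d$ indices with $I\cap J(T)\subseteq T$ for all $T\subseteq I$. By genericity, some point of $\bigcap_{\alpha\in T}A_\alpha^-$ lies outside every $A_\alpha$ with $\alpha\in I\setminus T$. Thus the $A_\alpha$, $\alpha\in I$, are independent, contrary to Step 2 of that proof. The conclusions of Theorems 1 and 2 therefore hold in this model for classes of every size.

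We do not know whether, when $\mathfrak c=\aleph_2$, the existence of a P-point implies the existence of a learnable probability that is not countably additive.

## 4. Proof

The argument has five parts.

4.1 Approximate any probability on a class by a finite mixture of point masses.

4.2 Extract a P-point from a point mass that a class isolates.

4.3 Deduce Theorem 2.

4.4 Deduce Theorem 1.

4.5 Complete Example 2.B and prove Theorem 3.

### 4.1. Approximation by Point Masses

The first lemma is a version of the approximation of measures by averages of types in Hrushovski and Pillay [12].

**Lemma 4.1.** *Let $\mu(G)=1$, let $\mathcal F$ be a class, and let $n\ge1$. There are $U_1,\dots,U_n\in\widehat G$ with*
$$\Big\|\frac1n\sum_{i=1}^nU_i-\mu\Big\|_{\mathcal F}\le e_n(\mathcal F).$$

*Proof.* Fix a finite $\mathcal F_0\subseteq\mathcal F$ and $\eta>0$. Partition $G$ into finitely many events on which every member of $\mathcal F_0$ varies by less than $\eta$. Moving the mass of each cell to one of its points gives a finitely supported $P$ on $G$ with $\|P-\mu\|_{\mathcal F_0}\le\eta$.

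Some sample from $P$ satisfies $\|P_n-P\|_{\mathcal F}\le e_n(\mathcal F)$. So the closed set
$$\Big\{(U_i)\in\widehat G^{\,n}:\Big\|\frac1n\sum_iU_i-\mu\Big\|_{\mathcal F_0}\le e_n(\mathcal F)+\eta\Big\}$$
is nonempty. As $\mathcal F_0$ and $\eta$ vary, these sets have the finite intersection property. Any point of their intersection will do. $\square$

### 4.2. Extracting a P-Point

For a point mass $U$ and a measurable $\pi:X\to\mathbb N$, let $\pi U=\{S\subseteq\mathbb N:\pi^{-1}(S)\in U\}$. Call $\pi$ *escaping* if $\{\pi>k\}\in U$ for all $k$. In that case $\pi U$ is a free ultrafilter.

If $U$ is not countably additive, there are events $E_k\in U$ with $E_k\downarrow\varnothing$. Then $\pi(x)=\min\{k:x\notin E_k\}$ is escaping.

**Proposition 4.2.** *Let $U$ be a point mass that is not countably additive, let $\mathcal F$ be a class, and let $\gamma>e(\mathcal F)$. Suppose that $\|\nu-U\|_{\mathcal F}>\gamma$ for every probability $\nu$ that vanishes on some member of $U$. Then, for some measurable $\rho:X\to\mathbb N$, the ultrafilter $\rho U$ is a P-point with a base of cardinality at most $|\mathcal F|+\aleph_0$.*

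*Proof.* Fix $n$ and $\eta>0$ with $e_n(\mathcal F)<\gamma-\eta$.

*Step 1: inner approximations.* Let $A\in U$ with $A\ne X$. The probabilities vanishing on $A$ form a nonempty compact convex set $K$. By compactness, there are $f_1,\dots,f_q\in\mathcal F$ such that the compact convex set
$$\{(\nu f_j-Uf_j)_{j\le q}:\nu\in K\}$$
misses the cube $[-\gamma,\gamma]^q$. Strict separation gives rational numbers $a_j$ with $\sum_j|a_j|=1$ such that
$$g_A=\sum_ja_j(f_j-Uf_j)$$
satisfies $\nu g_A>\gamma$ for all $\nu\in K$. Taking Dirac measures for $\nu$, we obtain
$$g_A>\gamma\ \text{ on }X\setminus A,\qquad Ug_A=0,\qquad|g_A|\le1.\tag{1}$$

Put $g_X=0$. For each $A\in U$, define $A^-=\{g_A<\eta\}$. Then $A^-\subseteq A$ and $A^-\in U$. There are at most $|\mathcal F|+\aleph_0$ distinct sets $A^-$.

For every escaping $\rho$, the images $\rho(A^-)$ form a base for $\rho U$. It therefore suffices to find an escaping $\rho$ for which $\rho U$ is a P-point.

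*Step 2: a bound on independence.* Say that $A_1,\dots,A_d\in U$ are *independent on* an event $Y$ if, for every $T\subseteq\{1,\dots,d\}$,
$$Y\cap\bigcap_{i\in T}A_i^-\cap\bigcap_{i\notin T}(X\setminus A_i)\ne\varnothing .$$
We claim that the size of a family independent on $X$ is bounded. The argument uses the usual duality for shattering [2].

Suppose that $2^N$ events are independent on $X$, and index them as $A_S$ for $S\subseteq\{1,\dots,N\}$. For each $j\le N$, choose a point $x_j$ that lies in $A_S^-$ when $j\in S$, and outside $A_S$ when $j\notin S$. These points are distinct. Let $P$ be uniform on them.

Given a sample of size $n$ from $P$, let $S$ be the set of indices drawn and put $g=g_{A_S}$. By (1),
$$P_ng<\eta,\qquad Pg\ge\gamma-(1+\gamma)\frac nN.$$
Also $Pg-P_ng\le\|P_n-P\|_{\mathcal F}$, because $\sum_j|a_j|=1$. Hence
$$e_n(\mathcal F)\ge\gamma-\eta-(1+\gamma)\frac nN,$$
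which bounds $N$.

*Step 3: descending scales.* Assume, for a contradiction, that no escaping $\rho$ has a P-point as its law. We construct escaping functions
$$\pi_1\ge\rho_1\ge\pi_2\ge\rho_2\ge\cdots$$
such that, for all $i\ge1$, all $s\in\mathbb N$ and all $h:\mathbb N\to\mathbb N$,
$$\{\rho_i>s\}\subseteq\{\pi_i>s\}^-,\tag{2}$$
$$\{\rho_i>h(\pi_{i+1})\}\in U.\tag{3}$$
In the language of Puritz [15], condition (3) places $\pi_{i+1}$ in a lower sky than $\rho_i$.

Start with any escaping $\pi_1$. Given $\pi_i$, put
$$D_s=\bigcap_{j\le s}\{\pi_i>j\}^-,\qquad\rho_i(x)=\min\{s:x\notin D_s\}.$$
Since $D_s\subseteq\{\pi_i>s\}$, the minimum exists and $\rho_i\le\pi_i$. Since $\{\rho_i>s\}=D_s\in U$, the function $\rho_i$ is escaping and (2) holds.

By assumption, $\rho_iU$ contains a decreasing sequence $S_0\supseteq S_1\supseteq\cdots$ that has no pseudo-intersection in $\rho_iU$. We may take $\min S_j>j$. Put
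$$u(k)=\min\{j:k\notin S_j\}\le k,\qquad\pi_{i+1}=u\circ\rho_i.$$
This function is escaping because $\{u>j\}=S_j$. For any $h$, the set $\{k:k\le h(u(k))\}$ has only finitely many elements outside each $S_j$. It therefore does not belong to $\rho_iU$, which proves (3).

*Step 4: a hierarchy of null ideals.* We define families $\mathcal I_i$ of events, in analogy with the Fubini powers of the ideal of finite sets. Let $\mathcal I_0=\{\varnothing\}$. For $i\ge1$, let $Y\in\mathcal I_i$ if there is an $s$ such that
$$Y\cap\{\rho_i>s\}\cap\{\pi_i=t\}\in\mathcal I_{i-1}\quad\text{for every }t.\tag{4}$$
By induction, each $\mathcal I_i$ is closed under measurable subsets and finite unions.

We claim that $U(Y)=0$ for every $Y\in\mathcal I_i$. This is clear for $i=0$. For $i=1$, condition (4) says that $Y$ misses $\{\rho_1>s\}$, which belongs to $U$.

Let $i\ge2$, and let $s$ witness (4). Denote the event in (4) by $Y_t$. Since $Y_t\in\mathcal I_{i-1}$, there is a number $h(t)$ such that
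$$Y_t\cap\{\rho_{i-1}>h(t)\}\cap\{\pi_{i-1}=v\}\in\mathcal I_{i-2}\quad\text{for every }v.\tag{5}$$
Set
$$Y'=Y\cap\{\rho_i>s\}\cap\{\rho_{i-1}>h(\pi_i)\}.$$
By (3), $U(Y')=U(Y)$. Since $\pi_i\le\pi_{i-1}$, the event $Y'\cap\{\pi_{i-1}=v\}$ is the union of the finitely many events in (5) with $t\le v$. So it belongs to $\mathcal I_{i-2}$. It follows that $Y'\in\mathcal I_{i-1}$, and the induction hypothesis gives $U(Y')=0$. This proves the claim. In particular, $X\notin\mathcal I_i$ for every $i$.

*Step 5: arbitrarily large independent families.* We prove the following by induction on $i$:

> Given finitely many events $Y_1,\dots,Y_q\notin\mathcal I_i$, there are $A_1,\dots,A_i\in U$ that are independent on every $Y_j$.

For $i=0$, this says only that the $Y_j$ are nonempty.

Let $i\ge1$. Since (4) fails for $Y_j$, there is a $t_j$ with $Y_j\cap\{\pi_i=t_j\}\notin\mathcal I_{i-1}$. Put $s=\max_jt_j$ and $A_i=\{\pi_i>s\}$. Then $Y_j\setminus A_i\notin\mathcal I_{i-1}$ for every $j$.

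Condition (4) also fails for this particular $s$, so $Y_j\cap\{\rho_i>s\}\notin\mathcal I_{i-1}$. By (2), $Y_j\cap A_i^-\notin\mathcal I_{i-1}$.

Apply the induction hypothesis to the $2q$ events $Y_j\setminus A_i$ and $Y_j\cap A_i^-$. The resulting $A_1,\dots,A_{i-1}$, together with $A_i$, are independent on every $Y_j$.

Taking $q=1$ and $Y_1=X$ gives independent families of every finite size. This contradicts Step 2. $\square$

### 4.3. Learnable Probabilities

*Proof of Theorem 2.* Suppose first that the nonatomic part of $\widehat\mu$ has mass $\epsilon>0$. Take $\mathcal F$ and $\gamma$ from Definition 1 for this $\epsilon$, and choose $n$ with $e_n(\mathcal F)<\gamma$. Lemma 4.1 gives a finite mixture $\nu$ of point masses with $\|\nu-\mu\|_{\mathcal F}\le\gamma$. But $\widehat\nu$ is carried by a finite set, which has $\widehat\mu$-mass at most $1-\epsilon$. Hence $\|\nu-\mu\|\ge\epsilon$, a contradiction. So $\widehat\mu$ is purely atomic.

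Suppose next that $w=\widehat\mu(\{U\})>0$ for a point mass $U$ that is not countably additive. Take $\mathcal F$ and $\gamma$ from Definition 1 for $\epsilon=w$, with $|\mathcal F|\le\kappa$.

Let $\nu$ vanish on some $A\in U$. Then $\mu'=\mu+w(\nu-U)$ is a probability, and $\mu(A)-\mu'(A)=w$. Definition 1 therefore gives
$$\gamma<\|\mu'-\mu\|_{\mathcal F}=w\,\|\nu-U\|_{\mathcal F}\le\|\nu-U\|_{\mathcal F}.$$
Proposition 4.2 now contradicts $\mathrm N(\kappa)$. Thus every atom of $\widehat\mu$ is countably additive, and $r(\mu)=0$. $\square$

### 4.4. Indeterminacy

Assume $\mathrm N(\kappa)$ throughout this subsection. We begin by showing that full residual mass is witnessed by countably many events.

**Lemma 4.3.** *If $r(\mu)=1$, there is a countable class of events such that every $\nu$ agreeing with $\mu$ on it has $r(\nu)=1$.*

*Proof.* Fix $\epsilon>0$. We claim that every point mass $U$ contains an event that is a countable union of events of $\mu$-measure less than $\epsilon$.

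By regularity, choose $A\in U$ with $\mu(A)<\widehat\mu(\{U\})+\epsilon$. If $\widehat\mu(\{U\})=0$, the claim holds for $A$. Otherwise $U$ is not countably additive, because $r(\mu)=1$. Then $A$ is a countable union of events not in $U$, and each of these has measure less than $\epsilon$.

By compactness of $\widehat X$, finitely many such events $A$ cover $X$. Hence $X$ is covered by countably many events of measure less than $\epsilon$. Every countably additive point mass contains one of them. Collect these events for $\epsilon=1,\frac12,\frac13,\dots$. If $\nu$ agrees with $\mu$ on the resulting class, then $\widehat\nu$ gives mass zero to every countably additive point mass. $\square$

**Lemma 4.4.** *Let $r(\nu)=1$, let $\mathcal G$ be a learnable class with $|\mathcal G|\le\kappa$, and let $H\subseteq\widehat X$ be finite. Then $\nu$ can be approximated arbitrarily well in $\|\cdot\|_{\mathcal G}$ by finite mixtures of point masses outside $H$.*

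*Proof.* Fix $0<\eta<1$. Express $\nu$ as a mixture of members of $H$ and a probability $\nu_0$ with $\widehat\nu_0(H)=0$, omitting components of weight zero. It suffices to approximate each component within $3\eta$. Note that conditioning on an event of probability at least $1-\eta$ changes each mean on $\mathcal G$ by at most $\eta$.

For $\nu_0$, choose an event $G$ with $\widehat G\cap H=\varnothing$ and $\nu_0(G)>1-\eta$. Apply Lemma 4.1 to $\nu_0(\cdot\mid G)$, with $e_n(\mathcal G)<\eta$.

A component $U\in H$ is not countably additive, since $r(\nu)=1$. Choose $W\in U$ that belongs to no other member of $H$. The class $\mathcal G\cup\{1_W\}$ is learnable. By Proposition 4.2 and $\mathrm N(\kappa)$, there are $A\in U$ and a probability $\lambda$ with
$$\lambda(A)=0,\qquad\|\lambda-U\|_{\mathcal G\cup\{1_W\}}\le\eta.$$
For $G=W\setminus A$, we have $\lambda(G)\ge1-\eta$ and $\widehat G\cap H=\varnothing$. Apply Lemma 4.1 to $\lambda(\cdot\mid G)$. $\square$

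The next lemma uses a standard gliding hump argument.

**Lemma 4.5.** *Let $r(\nu)=1$, let $\mathcal F$ be a countable union of learnable classes with $|\mathcal F|\le\kappa$, and let $\epsilon>0$. There are disjoint events $D_1,D_2,\dots$ with the following property. For each free ultrafilter $\mathcal V$ on their indices, some probability $\nu_{\mathcal V}$ agrees with $\nu$ on $\mathcal F$ and satisfies*
$$\nu_{\mathcal V}\Big(\bigcup_{j\in S}D_j\Big)\ge1-\epsilon\qquad\text{for all }S\in\mathcal V.$$

*Proof.* Write $\mathcal F$ as an increasing union of learnable classes $\mathcal F_m$. Repeated use of Lemma 4.4 gives mixtures $\nu_m$, carried by pairwise disjoint finite sets $H_m\subseteq\widehat X$, with $\|\nu_m-\nu\|_{\mathcal F_m}<1/m$.

Let $\lambda$ be a weak* cluster point of this sequence. Since the $H_m$ are disjoint, $\widehat\lambda(H_m)\to0$.

We choose $m_1<m_2<\cdots$ and events $G_j$ such that
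$$H_{m_j}\subseteq\widehat G_j,\qquad\lambda(G_j)<\epsilon2^{-j},\qquad\nu_{m_j}\Big(\bigcup_{i<j}G_i\Big)<\epsilon.$$
At stage $j$, the union of the earlier $G_i$ has $\lambda$-measure less than $\epsilon$. So the last inequality holds for infinitely many choices of $m_j$. Take one with $m_j>m_{j-1}$ and $\widehat\lambda(H_{m_j})<\epsilon2^{-j}$, and use regularity to find $G_j$.

Put $D_j=G_j\setminus\bigcup_{i<j}G_i$. Then $\nu_{m_j}(D_j)>1-\epsilon$. The probabilities $\nu_{\mathcal V}=\lim_{j\to\mathcal V}\nu_{m_j}$ have the required properties. $\square$

*Proof of Theorem 1.* Write $\mu=(1-r(\mu))\mu_0+r(\mu)\mu_1$, where $\mu_0$ collects the countably additive atoms of $\widehat\mu$ and $r(\mu_1)=1$. We will alter only $\mu_1$, so we may assume that $r(\mu)=1$.

Enlarge $\mathcal F$ by the countable class from Lemma 4.3. Let $M$ be the compact set of probabilities that agree with $\mu$ on $\mathcal F$. Every member of $M$ has residual mass one.

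For $\epsilon>0$, the set
$$O_\epsilon=\{\nu\in M:\|\nu-\mu\|>1-2\epsilon\}$$
is open in $M$. We show that it is dense. Given $\nu\in M$ and finitely many events, add those events to $\mathcal F$ and apply Lemma 4.5. Among more than $1/\epsilon$ pairwise disjoint infinite sets of indices, one set $S$ satisfies $\mu(\bigcup_{j\in S}D_j)<\epsilon$. If $\mathcal V$ contains $S$, then $\nu_{\mathcal V}$ belongs to $O_\epsilon$ and agrees with $\nu$ on the given events.

By Baire's theorem, some $\nu\in M$ has $\|\nu-\mu\|=1$. Add to $\mathcal F$ a countable family of events on which $|\nu-\mu|$ has supremum one. Now apply Lemma 4.5 to $\nu$ with $\epsilon=1/3$.

Every resulting $\nu_{\mathcal V}$ lies in $M$ and is at distance one from $\mu$. Distinct ultrafilters contain disjoint sets, and disjoint events cannot both have probability at least $2/3$. So the $\nu_{\mathcal V}$ are distinct. There are $2^{\mathfrak c}$ free ultrafilters on a countably infinite set, which completes the proof. $\square$

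### 4.5. The Converse

**Lemma 4.6.** *If $\mathcal V$ is a P-point with base $\{A_\alpha:\alpha<\omega_1\}$, then there are sets $B_\alpha$ and $F_\alpha(k)$ as in Example 2.B.*

*Proof.* We use recursion on $\alpha$. Put $B_0=A_0$ and $F_0(k)=\{0\}$. At a successor $\alpha=\beta+1$, put
$$B_\alpha=A_\alpha\cap B_\beta,\qquad F_\alpha(k)=F_\beta(k)\cup\{\alpha\}.$$
Conditions (i) and (ii) are preserved.

At a limit $\alpha$, choose $\beta_0<\beta_1<\cdots$ cofinal in $\alpha$. Since $\mathcal V$ is a P-point, the sets $B_{\beta_i}$ have a pseudo-intersection $B\in\mathcal V$ with $B\subseteq A_\alpha$. Using (ii), choose $k_0<k_1<\cdots$ such that every $k\in B$ with $k\ge k_i$ satisfies
$$k\in B_{\beta_i},\qquad\text{and}\qquad\beta_{i-1}\in F_{\beta_i}(k)\ \text{ if }i\ge1.$$
Let $B_\alpha=\{k\in B:k\ge k_0\}$. For $k\in B_\alpha$, set
$$F_\alpha(k)=F_{\beta_i}(k)\cup\{\alpha\}\qquad\text{when }k_i\le k<k_{i+1}.$$

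Condition (i) is inherited from the $\beta_i$. Applying (i) repeatedly gives $F_{\beta_i}(k)\subseteq F_\alpha(k)$ whenever $k\in B_\alpha$ and $k\ge k_i$. Together with (ii) for the $\beta_i$, this shows that $F_\alpha(k)$ increases with $k$ and exhausts $\alpha+1$. $\square$

**Lemma 4.7.** *The class $\mathcal C$ of Example 2.B has VČ dimension at most two.*

*Proof.* Let $(\alpha,k),(\alpha',l)\in X$ with $k\le l$. If $\beta\in F_\alpha(k)\cap F_{\alpha'}(l)$, then (i) and (ii) give
$$F_\alpha(k)\cap(\beta+1)=F_\beta(k)\subseteq F_\beta(l)\subseteq F_{\alpha'}(l).$$
So the intersection is an initial segment of $F_\alpha(k)$.

Now take three points $x_1,x_2,x_3$, labelled so that $\pi(x_1)$ is least. Let $F_1,F_2,F_3$ be the corresponding finite sets. Both $F_1\cap F_2$ and $F_1\cap F_3$ are initial segments of $F_1$, so one contains the other. Hence $\mathcal C$ cannot cut out both $\{x_1,x_2\}$ and $\{x_1,x_3\}$ from these three points. $\square$

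**Lemma 4.8.** *In Example 2.B, every finite intersection of members of $\mathcal C$ is nonempty. For each $E\in\mathcal X$, either $E$ or its complement contains a set $C_\xi\cap C_\zeta$.*

*Proof.* Given finitely many ordinals below $\omega_1$, choose $\alpha$ above them. By (ii), they all belong to $F_\alpha(k)$ for large $k\in B_\alpha$. This proves the first assertion.

An event $E$ belongs to the σ-field generated by countably many of the generators of $\mathcal X$. So, for some $\xi<\omega_1$, it belongs to the σ-field generated by $\pi$, the $C_\beta$ with $\beta\le\xi$, and the singletons $\{(\alpha,k)\}$ with $\alpha<\xi$.

These singletons miss $C_\xi$. If $(\alpha,k)\in C_\xi$ and $\beta\le\xi$, then by (i) the point lies in $C_\beta$ exactly when $\beta\in F_\xi(k)$. Thus, on $C_\xi$, membership in each of these generators depends only on $\pi$. It follows that
$$E\cap C_\xi=\pi^{-1}(S)\cap C_\xi$$
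for some $S\subseteq\mathbb N$.

Either $S$ or its complement contains some $A_\zeta$. By (i), $C_\zeta\subseteq\pi^{-1}(B_\zeta)\subseteq\pi^{-1}(A_\zeta)$. So $C_\xi\cap C_\zeta$ is contained in $E$ or in its complement. $\square$

*Proof of Theorem 3.* Assume (a), and use Example 2.B. By Lemma 4.8, the class $\mathcal C$ generates a point mass $U$, and every member of $U$ contains a set from
$$\mathcal C_2=\{C_\xi\cap C_\zeta:\xi,\zeta<\omega_1\}.$$
Any probability that assigns one to every $C_\beta$ therefore equals $U$.

Each cofinite subset of $\mathbb N$ contains some $A_\zeta$, so $U(\pi>k)=1$ for all $k$. Since $\{\pi>k\}\downarrow\varnothing$, the probability $U$ is purely finitely additive. The class $\mathcal C$ has cardinality $\aleph_1$, and Lemma 4.7 gives (b). Clearly (b) implies (c).

The class $\mathcal C_2$ is also a VČ class of cardinality $\aleph_1$. For every probability $\nu$,
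$$\|\nu-U\|=\sup_{A\in U}\big(1-\nu(A)\big)=\|\nu-U\|_{\mathcal C_2}.$$
So $U$ satisfies Definition 1 with $\mathcal F=\mathcal C_2$ and $\gamma=\epsilon/2$. Thus (a) also implies (d).

Finally, if (a) fails, then $\mathrm N(\aleph_1)$ holds. Theorem 1 then excludes (c), and Theorem 2 excludes (d). $\square$

## References

[1] Al-Najjar, N. Decision makers as statisticians: diversity, ambiguity, and learning. *Econometrica 77* (2009), 1371–1401.

[2] Assouad, P. Densité et dimension. *Ann. Inst. Fourier 33* (1983), 233–282.

[3] Baumgartner, J. E., and Laver, R. Iterated perfect-set forcing. *Ann. Math. Logic 17* (1979), 271–288.

[4] Bays, M., Ben-Neria, O., Kaplan, I., and Simon, P. On large externally definable sets in NIP. arXiv:2205.11792.

[5] Ben-David, S., Hrubeš, P., Moran, S., Shpilka, A., and Yehudayoff, A. Learnability can be undecidable. *Nature Machine Intelligence 1* (2019), 44–48.

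[6] Ben-David, S., Mansouri, F., and Mehrotra, A. Deterministic proper positive-only learning is independent of ZFC. arXiv:2611.29737.

[7] Ben-Neria, O., Kaplan, I., and Peterzil, G. Cofinal families of finite VC-dimension. arXiv:2509.24744.

[8] Chodounský, D., and Guzmán, O. There are no P-points in Silver extensions. *Israel J. Math. 232* (2019), 759–773.

[9] Dudley, R. M. *Uniform central limit theorems*. Cambridge University Press, Cambridge, 1999.

[10] Dudley, R. M., Giné, E., and Zinn, J. Uniform and universal Glivenko–Cantelli classes. *J. Theoret. Probab. 4* (1991), 485–510.

[11] Erdős, P., Hajnal, A., Máté, A., and Rado, R. *Combinatorial set theory: partition relations for cardinals*. North-Holland, Amsterdam, 1984.

[12] Hrushovski, E., and Pillay, A. On NIP and invariant measures. *J. Eur. Math. Soc. 13* (2011), 1005–1061.

[13] Ketonen, J. On the existence of P-points in the Stone–Čech compactification of integers. *Fund. Math. 92* (1976), 91–94.

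[14] Pestov, V. G. A learning problem whose consistency is equivalent to the non-existence of real-valued measurable cardinals. arXiv:2005.01886.

[15] Puritz, C. Skies, constellations and monads. In *Contributions to non-standard analysis*. North-Holland, Amsterdam, 1972, pp. 215–243.

[16] Rudin, W. Homogeneity problems in the theory of Čech compactifications. *Duke Math. J. 23* (1956), 409–419.

[17] Stinchcombe, M. B. Learning finitely additive probabilities: an impossibility theorem. Manuscript, University of Texas at Austin, February 2010.

[18] Todorcevic, S. *Walks on ordinals and their characteristics*. Birkhäuser, Basel, 2007.

[19] Wimmers, E. L. The Shelah P-point independence theorem. *Israel J. Math. 43* (1982), 28–48.

[20] Yosida, K., and Hewitt, E. Finitely additive measures. *Trans. Amer. Math. Soc. 72* (1952), 46–66.
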